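# How Many Steps Does Gauss-Newton Need? Tight Separations from Adam under Warm-Up, Adaptive Damping and Fractional Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

On weight-tied logistic regression in dimension $d$, Liu et al. showed that Gauss-Newton (GN) can have a poor limiting contraction factor, even with full batches in its own eigenbasis. Their theorem assumes non-increasing step sizes, fixed damping and the power $-1$, and it does not bound the length of an actual run. We prove finite-time lower bounds in the same model and relax all three assumptions. Suppose the step size may grow by a factor $W\le d^{1/3}$. We show that (i) with warm-up followed by decay, optimally tuned $\mathrm{GN}^{-1}$ needs $\Theta(\min\{d,\,W^{-1}\sqrt{d/\log d}\,\log(1/\epsilon)\})$ steps on an explicit instance; (ii) on that instance $\mathrm{GN}^{-1/2}$ needs $\Theta(d)$ steps, already at constant accuracy; and (iii) on a second instance, constant accuracy costs $\mathrm{GN}^{-1}$ $\Theta(W^{-1}\sqrt{d/\log d})$ steps, even with schedules of any shape and arbitrary time-varying damping. Adam needs $O(\log(1/\epsilon))$ steps on every instance.

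## 1. Introduction

Adam [5] scales each coordinate by a statistic of past gradients, while Gauss-Newton methods scale it by a power of the curvature. Imbalanced input frequencies are known to favor Adam over gradient descent [6]. Exact curvature cancels such an imbalance, so one might expect GN to remove this advantage.

Liu et al. [8] found an obstruction. In a logistic model with squared weights, the GN matrix nearly vanishes at a small initialization, and a large first step throws the iterate into the flat part of the sigmoid. They deduce that a convergent run must have a small *limiting* step size, and hence a limiting contraction factor close to one (restated in §2).

This does not determine how long a run takes. A schedule may overshoot, lower its step size and recover. In fact, some arbitrarily imbalanced instances are solved exactly by three non-increasing steps (§4). The theorem also excludes the usual remedies for an unstable start: warm-up [2, 4], Levenberg–Marquardt damping [7, 10], and a square root on the preconditioner. We therefore ask: *how many steps does GN need when it may use these remedies and is tuned with full knowledge of the instance?*

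**Contributions.** We keep the model, label range and initialization of [8]. Table 1 summarizes the results.

- **Finite-time lower bounds (§3).** We bound the number of steps from initialization for every power $p\in[\frac12,1]$, allowing warm-up and time-varying damping. We do not assume convergence, descent or bounded iterates.
- **Matching upper bounds (§4).** The GN rates in Table 1 are tight up to constant factors. We also show that some limit on warm-up is necessary, and that Adam's rate holds from initialization for every $\beta_2$.

**Table 1.** Steps to reach error $\epsilon\le10^{-3}$ from $d^{-1/2}\mathbf 1$, with warm-up ratio $W\le d^{1/3}$. GN entries are for the best tuning on our instances. The theorem of [8] concerns the limiting contraction factor in the first row.

| Method | Step sizes | Damping | Steps |
|---|---|---|---|
| $\mathrm{GN}^{-1}$ | non-increasing | fixed | $\Theta(\min\{d,\sqrt{d/\log d}\,\log\frac1\epsilon\})$ |
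| $\mathrm{GN}^{-1}$ | warm-up, then decay | fixed | $\Theta(\min\{d,\frac1W\sqrt{d/\log d}\,\log\frac1\epsilon\})$ |
| $\mathrm{GN}^{-1}$ | any shape | any sequence | $\Theta(\frac1W\sqrt{d/\log d})$ at $\epsilon=10^{-3}$ |
| $\mathrm{GN}^{-1/2}$ | warm-up, then decay | fixed | $\Theta(d)$ |
| Adam | geometric decay | none | $O(\log\frac1\epsilon)$ on every instance |

Other recent lower bounds address different questions. Vaswani et al. [13] separate Adam from gradient descent and AdaGrad on the logistic loss. Yudin and Gasnikov [14] give oracle bounds for GN-type methods on nonlinear systems, using functions that reveal one coordinate at a time. In bounds for predetermined schedules, such as [9], the instance is chosen after the schedule. Our instances are coordinate-separable and are fixed before the schedule is chosen.

## 2. Preliminaries

**Model.** The input equals $e_i$ with probability $\nu_i>0$, and its label is Bernoulli with mean $P_i\in[0.6,0.8]$. The model predicts $\sigma(\theta_i^2)$, where $\sigma(z)=1/(1+e^{-z})$. The population logistic loss has gradient and diagonal GN matrix

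$$g_i=2\nu_i\theta_i\big(\sigma(\theta_i^2)-P_i\big),\qquad H_{ii}=\nu_i\,h(\theta_i^2),\qquad h(z):=4z\sigma'(z)=\frac{z}{\cosh^2(z/2)}.$$

Up to signs, the minimizer is $\theta_i^*=\sqrt{\log(P_i/(1-P_i))}\in[0.63,1.18]$. Write $\kappa=\nu_{\max}/\nu_{\min}$ and

$$\operatorname{err}(\theta):=\max_i\big||\theta_i|-\theta_i^*\big|.$$

Lower bounds for this error also hold for $\|\theta-\theta^*\|_2$. We initialize at $\theta^{(0)}=N^{-1/2}\mathbf 1$ with $N\ge d$. The choice in [8] is $N=d$.

**Algorithms.** Given step sizes $\eta_t>0$ and dampings $\alpha_t\ge0$, the method $\mathrm{GN}^{-p}$ is

$$\theta^{(t+1)}=\theta^{(t)}-\eta_t\big(H(\theta^{(t)})+\alpha_tI\big)^{-p}g(\theta^{(t)}).\tag{1}$$

A coordinate with zero gradient does not move. A run of length $T$ has *warm-up ratio at most $W$* if $\eta_t\le W\eta_s$ for all $s\le t<T$. Non-increasing schedules are the case $W=1$. A schedule is *unimodal* if it is non-decreasing up to some time and non-increasing afterwards.

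Adam is run with $\beta_1=0$, as in [8], with bias correction and with stability constant zero.

**The earlier bound.** Theorem 4 of [8] takes $N=d$, $p=1$, $W=1$ and $\alpha_t\equiv\alpha$. It states that if $\theta^{(t)}\to\theta^*$, then

$$\big\|I-\eta^\infty(H_*+\alpha I)^{-1}H_*\big\|_2\ \ge\ 1-c\sqrt{\log d}\,\max\{1/\sqrt d,\ \sqrt d/\kappa\},$$

where $\eta^\infty=\lim_t\eta_t$ and $H_*=H(\theta^*)$.

## 3. Lower bounds: GN stays slow under warm-up, damping and fractional powers

For a power $p$ and a warm-up ratio $W$, define the slowdown

$$S:=\frac{N^{5/2-2p}}{W\sqrt{\log N}}.$$

For $p=1$ and $N=d$ this equals $W^{-1}\sqrt{d/\log d}$.

**Theorem 1 (Finite-time lower bound).** *There are universal constants $c,d_0>0$ such that, for all $N\ge d\ge d_0$, there are two instances depending only on $d$ and $N$ with the following property. Let $p\in[\frac12,1]$, $1\le W\le N^{1/3}$ and $0<\epsilon\le10^{-3}$. Consider any run of $\mathrm{GN}^{-p}$ with warm-up ratio at most $W$ and $\operatorname{err}(\theta^{(T)})\le\epsilon$.*

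*(a) The first instance has $\kappa\le N^9$. On it, if the schedule is unimodal and the damping is constant, then*
$$T\ge c\min\{d,\ S\log(1/\epsilon)\}.$$

*(b) The second instance has $\kappa=N^{O(d)}$. On it, with no further assumption on $\{\eta_t\}$ or $\{\alpha_t\}$,*
$$T\ge c\min\{\sqrt d,\ S\log(1/\epsilon)\}.$$

The theorem constrains the realized sequences, so it applies however they were chosen. For example, part (b) with $p=1$ and $\eta_t\equiv1$ covers every Levenberg–Marquardt damping rule.

**Proof idea.** As in Lemma 7 of [8], a large early step overshoots. The new task is to bound the cost of recovering. Our instances contain rare *probe* coordinates and a *chain* of frequent coordinates with slowly increasing labels. We show that either a probe contracts by only $1-O(1/S)$ per step, or the chain is thrown far out with its coordinates still in order.

Far out, neighboring chain coordinates have vastly different curvatures. A step can then bring back several of them together only if the damping dominates their curvature. In part (b), widely spaced frequencies exclude this option too. In part (a), dominant damping makes the dynamics nearly linear, and a residual-polynomial argument in the tradition of [12] shows that recovery takes $\Omega(d)$ steps. The full proof is in Appendix A.

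## 4. Upper bounds: the rates are attained

**Theorem 2 (Upper bounds for GN).** *Let $N\ge d\ge d_0$ and $0<\epsilon\le10^{-3}$. The following hold on every instance, with universal constants.*

*(a) Run undamped $\mathrm{GN}^{-1}$ with $\eta_0=\frac13\sqrt{(\log N)/N}$ and any later steps $\eta_t\le N^{1/3}\eta_0$. Then $\operatorname{err}(\theta^{(T)})\le\epsilon$ once $\sum_{t=1}^{T-1}\eta_t\ge C\log(1/\epsilon)$.*

*(b) With a unimodal schedule of warm-up ratio $O(\sqrt N)$, undamped $\mathrm{GN}^{-1}$ reaches error $\epsilon$ in $O(\log(1/\epsilon))$ steps.*

*(c) Suppose the pairs $(\nu_i,P_i)$ take $m$ values, and that these have distinct products $\nu_i(1-P_i)$. For every $p\in[\frac12,1]$ and fixed $\alpha>0$, some non-increasing schedule gives $\theta^{(m+1)}=\theta^*$.*

*(d) With a constant step size and decreasing damping, $\mathrm{GN}^{-1}$ reaches error $\epsilon$ in $O(\log(2\kappa)\log N+\log(1/\epsilon))$ steps.*

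Parts (b)–(d) explain the form of Theorem 1. By (b), some limit on warm-up is needed. By (d), a polynomial lower bound against arbitrary damping needs superpolynomial $\kappa$.

By (c), an instance with equal labels and two frequency values is solved in three steps, whatever $\kappa$ is. So the local step count in Corollary 5 of [8] cannot be read as a bound on run length for every imbalanced instance. Part (c) adapts the classical finite termination of Richardson iteration with reciprocal-eigenvalue steps. Musat and Boumal [11] use a related large-step limit for gradient descent on separable data.

**Proposition 3 (Adam).** *For every $\beta_2\in[0,1)$ there is a $q<1$, depending only on $\beta_2$, such that Adam with $\eta_t=0.1\sqrt{1-\beta_2}\,q^t$ satisfies $\operatorname{err}(\theta^{(t)})\le2q^t$ for all $t$ and every instance.*

This extends the sign-descent observation of [8]. Geometric decay for normalized steps is classical [3].

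**Corollary 4 (Tight complexity).** *Take $N=d\ge d_0$, the instance of Theorem 1(a), $1\le W\le d^{1/3}$ and $0<\epsilon\le10^{-3}$. Minimize over constant dampings and unimodal schedules of warm-up ratio at most $W$. The least number of steps to reach error $\epsilon$ is*

$$\Theta\Big(\min\Big\{d,\ \frac1W\sqrt{\frac d{\log d}}\,\log\frac1\epsilon\Big\}\Big)\ \text{ for }\mathrm{GN}^{-1},\qquad\Theta(d)\ \text{ for }\mathrm{GN}^{-1/2}.$$

*If we instead minimize over unimodal schedules with at most linear warm-up, $\eta_t\le(t+1)\eta_0$, then $\mathrm{GN}^{-1}$ needs $\Theta((d/\log d)^{1/4})$ steps at $\epsilon=10^{-3}$.*

**The gap in the loss.** On this instance $\nu_{\min}\ge d^{-10}$. By Pinsker's inequality, the excess loss is at least $c\,d^{-10}\min\{1,\operatorname{err}\}^2$. Under the schedules of Corollary 4 with ratio $W$, excess loss $d^{-11}$ therefore costs $\Omega(\sqrt{d\log d}/W)$ steps of $\mathrm{GN}^{-1}$ and $\Omega(d)$ steps of $\mathrm{GN}^{-1/2}$. Adam needs $O(\log d)$. Proofs for this section are in Appendix B.

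## 5. Discussion

In this model Adam's advantage holds in actual iteration counts, already at constant accuracy. It survives linear warm-up and is larger against $\mathrm{GN}^{-1/2}$ than against $\mathrm{GN}^{-1}$. It disappears once the step size may jump by a factor of order $\sqrt d$. A line search, as used in the GN experiments of [1], permits such jumps.

Our lower bounds are worst-case over instances, whereas the asymptotic bound of [8] applies to each instance. We have not optimized the exponent in $\kappa\le N^9$ or the threshold $d_0$, which is very large. Three cases remain open: the finite-time complexity for $\kappa\le d$, warm-up ratios between $N^{1/3}$ and $N^{1/2}$, and GN with momentum.

## Appendix A. Proof of Theorem 1 (finite-time lower bound)

Write $\rho=N^{-1/2}$, $L=\log N$ and $\delta=1/S$, so that $\delta\le N^{-1/6}\sqrt L$. Constants $c,C$ are universal, $\asymp$ hides universal factors, and $o(1)$ is uniform as $N\to\infty$. We take $N$ large throughout.

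Replacing $(\nu,\alpha_t,\eta_t)$ by $(Z\nu,Z\alpha_t,Z^{p-1}\eta_t)$ leaves (1) unchanged. We may therefore use unnormalized weights $\nu_i$.

### A.1. One-step estimates and the building block

In coordinates, (1) reads $\theta_i^{(t+1)}=(1-K_i^{(t)})\theta_i^{(t)}$, where, with $z_i=(\theta_i^{(t)})^2$,

$$K_i^{(t)}=2\big(\sigma(z_i)-P_i\big)F_t(\nu_i,z_i),\qquad F_t(\nu,z):=\frac{\eta_t\nu}{(\nu h(z)+\alpha_t)^p}.\tag{2}$$

The definition of $h$ and the identity $(\log h)'=1/z-\tanh(z/2)$ give

$$ze^{-z}\le h(z)\le\min\{1,z,4ze^{-z}\},\qquad\frac{h(z)}{h(z')}\ge e^{0.99(z'-z)}\quad(z'\ge z\ge200).\tag{3}$$

We have $(a+\alpha)/(b+\alpha)\ge\min\{1,a/b\}$ for $a,b>0$. Hence, for any damping, any $z,z'>0$ and $R\ge1$,

$$\frac{F_t(R\nu,z')}{F_t(\nu,z)}\ \ge\ \min\Big\{R,\ R^{1-p}\Big(\frac{h(z)}{h(z')}\Big)^p\Big\}.\tag{4}$$

For a coordinate at $\theta>0$, the next iterate $\theta^+$ satisfies

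$$\theta^+-\theta^*=\big(1-\psi(\theta)F_t(\nu,\theta^2)\big)(\theta-\theta^*),\qquad\psi(\theta):=\frac{2\theta(\sigma(\theta^2)-P)}{\theta-\theta^*}\asymp\min\{\theta,1\}.\tag{5}$$

The last estimate holds because $\psi(\theta)/\min\{\theta,1\}$ extends to a positive continuous function of $(\theta,P)$ on the compact set $[0,\infty]\times[0.6,0.8]$.

**Blocks.** A *block* of length $n\le N$ and base weight $\mu$ has $n+2$ coordinates:

- two *probes* of weight $\mu$, with labels $0.6$ and $0.61$;
- a *chain* $j=1,\dots,n$, with labels $P_j=0.79+0.01j/n$ and weights satisfying $\nu_1=N^3\mu$ and $\nu_{j+1}\ge(1+1/n)\nu_j$.

The chain is *scattered* if $|\theta_1|\ge N^{0.55}$ and $|\theta_{j+1}|\ge(1+\frac1{50n})|\theta_j|$ for all $j<n$.

**Lemma 5 (Ordering).** *Suppose that at some time, chain coordinates $i<j$ satisfy $|\theta_j|\ge(1+\frac1{100n})|\theta_i|$.*

*(a) If $j=i+1$ and $z_i\ge200$, then $K_j\ge K_i>0$.*

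*(b) If $|\theta_i|\ge N^{0.55}/2$, then $h(z_i)\ge N^{20}h(z_j)$ and $K_j/K_i\ge0.9\min\{\nu_j/\nu_i,N^{10}\}$.*

**Proof.** In both cases $z_j-z_i\ge z_i/(50n)$, and both residuals $\sigma(z)-P$ lie in $[0.19,0.21]$.

In (a), $z_j-z_i\ge4/n$. By (3) and (4), the ratio of the factors $F_t$ is at least $1+1/n$. The ratio of the residuals is at least $1-0.06/n$, and the product of these bounds exceeds one.

In (b), $z_j-z_i\ge N^{0.1}/200$, so (3) gives the first claim. The second follows from (4) and $p\ge\frac12$. ∎

### A.2. A run is slow or scatters the chain

**Lemma 6 (Dichotomy).** *Consider a run as in Theorem 1 with $T\le N$, and a block satisfying one of the following conditions.*

*(A) The damping is a constant $\alpha\le\mu/N$. In this case call every step live.*

*(B) Every step $t<T$ is either idle, meaning $\alpha_t^p\ge N^{10}\eta_t\nu_n$, or live, meaning $\alpha_t^p\le N^{-10}\eta_t\mu$.*

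*Then either $T\ge c\,\delta^{-1}\log(1/\epsilon)$, or the chain is scattered at some time $t_0\le T$.*

**Proof.** There are four parts.

*Part 1: the first live step.* An idle step has $|K_i|\le N^{-10}$ throughout the block. Any stretch of idle steps therefore multiplies each coordinate by $1+O(N^{-9})$. Since the run reaches error $\epsilon$, there is a first live step $s$. Let $s'$ be the next live step, or $T$ if there is none. Every coordinate of the block satisfies

$$\theta_i^{(s')}=\big(1+O(N^{-9})\big)\,\rho\,\Big[1+2\big(P_i-\sigma(\rho^2)\big)F_s(\nu_i,\rho^2)\Big].\tag{6}$$

Let $x_j$ denote the chain positions at time $s'$, and let $u$ denote the position of either probe. The factor $F_s$ is non-decreasing in the weight. Also, $P_j-\sigma(\rho^2)$ grows by a factor of at least $1+\frac1{30n}$ from $j$ to $j+1$, and $0.29/0.11>2.63$. Hence

$$x_1\ge1\quad\Longrightarrow\quad x_{j+1}\ge\big(1+\tfrac1{50n}\big)x_j\ \text{ for all }j<n,\quad\text{and}\quad x_1\ge2.63\,u.\tag{7}$$

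At least one probe is at distance at least $0.01$ from its optimum. Otherwise (6) would make the ratio of the probe positions $1.1+o(1)$. But their optima are $0.6367\ldots$ and $0.6688\ldots$, so this ratio would be at most $0.679/0.626<1.09$. From now on $u$ refers to such a probe and $\theta^*$ to its optimum. In particular $s'<T$.

If $\alpha_s>\mu/N$, then (B) holds and $F_s(\mu,\rho^2)\ge\eta_s\mu/(2\alpha_s)^p\ge N^{10}/2$. By (6) and (7), the chain is scattered at time $s'$.

So assume $\alpha_s\le\mu/N$, and put $\zeta=\eta_s\mu^{1-p}$. Then (6) gives $u\ge c\zeta N^{p-1/2}$ and $x_1\ge c\zeta N^{5/2-2p}$. Dropping the damping in (2) and using the bound on $x_1$, we obtain

$$F_t(\mu,z)\le\frac{W\zeta}{h(z)^p}\quad(t\ge s),\qquad\text{and}\qquad W\zeta\le C\delta\ \text{ if }x_1^2\le20L.\tag{8}$$

*Part 2: a criterion for slowness.* Let $J$ be the closed interval between $u$ and $\theta^*$. Suppose that for all $s'\le t<T$:

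- (i) $\min\{\theta,1\}F_t(\mu,\theta^2)=o(1)$ uniformly over $\theta\in J$;
- (ii) $F_t(\mu,\theta^2)\le C\delta$ for all $\theta\in J$ within $0.01$ of $\theta^*$.

By (5) and (i), the probe stays in $J$, and each step retains at least half of its distance to $\theta^*$. When this distance is first at most $0.01$, it is thus at least $0.005$. Then (ii) gives $\epsilon\ge0.005(1-C\delta)^T$. Since $\epsilon\le10^{-3}$, we get $T\ge c\delta^{-1}\log(1/\epsilon)$.

It remains to verify (i) and (ii) whenever the chain is not scattered. By (8), condition (ii) holds if $x_1^2\le20L$.

*Part 3: a short first step.* Suppose $x_1^2\le20L$ and $u^2\le0.16L$. For $\theta\in J$ with $\theta\ge\frac12$, (3) and (8) give $F_t\le C\delta N^{0.16}=o(1)$.

For $\theta\in J$ with $\theta<\frac12$, we have $u\le\theta$, so $\theta F_t\le CW\zeta u^{1-2p}$.

- If $p\ge\frac78$, use $u^{1-2p}\le1/u$ and $u\ge c\zeta N^{p-1/2}$. The bound becomes $CWN^{1/2-p}\le CN^{-1/24}$.
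- If $p\le\frac78$, use $u\ge\rho/2$. The bound becomes $C\delta N^{p-1/2}=CW\sqrt L\,N^{3p-3}\le C\sqrt L\,N^{-1/24}$.

Thus (i) holds.

*Part 4: a long first step.* Suppose instead that $x_1^2>20L$ or $u^2>0.16L$. By (6) and (7), $x_1^2\ge L$ in either case. Lemma 5(a) shows that $K_j^{(s')}$ is non-decreasing in $j$. If $K_1^{(s')}\ge N^{0.55}$, the chain is therefore scattered at time $s'+1$.

Otherwise $F_{s'}(\nu_1,x_1^2)\le3N^{0.55}$. Apply (4) with $R=N^3$, and bound a weighted geometric mean by the larger of its terms. This gives

$$F_{s'}(\mu,z)\le3N^{0.55}\max\big\{N^{-3},\ h(x_1^2)/h(z)\big\}.\tag{9}$$

Such a bound carries over to later steps:

$$F_{s'}(\mu,z)\le1\quad\Longrightarrow\quad F_t(\mu,z)\le2WF_{s'}(\mu,z)\quad(t\ge s').\tag{10}$$

Under (A) this is immediate. Under (B), the premise forces $\alpha_{s'}\le\mu h(z)$, since otherwise liveness gives $F_{s'}\ge N^{10}/2$. Then $F_{s'}\ge\eta_{s'}\mu/(2\mu h(z))^p\ge F_t/(2W)$.

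If $x_1^2>20L$, then $J\subset[\rho/2,x_1/2]$. For $\theta\in J$, (3) gives

$$h(x_1^2)/h(\theta^2)\le16Nx_1^2e^{-3x_1^2/4}\le N^{-3}.$$

By (9) and (10), $F_t\le6WN^{-2.45}\le\delta$ on $J$. Both (i) and (ii) follow.

If $x_1^2\le20L$ and $u^2>0.16L$, then $h(\theta^2)\ge h(u^2)$ on $J$. Indeed, $h$ is bounded away from zero on $[0.39,200]$ and decreases to zero afterwards. By (7), $x_1^2-u^2\ge5.9u^2$, so (3) gives $h(x_1^2)/h(u^2)\le N^{-0.93}$. By (9) and (10),

$$F_t\le6N^{1/3+0.55-0.93}=o(1)\quad\text{on }J.$$

This proves (i), and (ii) was noted in Part 2. ∎

### A.3. Arbitrary schedules and damping

**Lemma 7 (One coordinate per step).** *Suppose $\nu_{j+1}=N^4\nu_j$ along a chain that is scattered at time $t_0\le T$. For any step sizes and dampings, $\operatorname{err}(\theta^{(T)})\le1$ implies $T\ge n$.*

**Proof.** Suppose $T<n$. Say that step $t\ge t_0$ *hits* coordinate $j$ if $N^{-3}<K_j^{(t)}<2$. We claim that at each time $t\in[t_0,T]$, the coordinates not yet hit satisfy

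$$|\theta_j|\ge N^{0.55}(1-N^{-3})^{t-t_0},\qquad\frac{|\theta_j|}{|\theta_i|}\ge\Big(1+\frac1{50n}\Big)(1-N^{-3})^{t-t_0}\quad(i<j).$$

This holds at $t_0$. If it holds at $t$, then Lemma 5(b) applies, since $t-t_0<N$. It gives $K_j/K_i\ge0.9N^4$ for every such pair. So step $t$ hits at most one of these coordinates.

The others have $K\in(0,N^{-3}]\cup[2,\infty)$, and $K$ increases with the index. Hence $|1-K_j|\ge1-N^{-3}$, and $|1-K_j|/|1-K_i|\ge1-N^{-3}$ for $i<j$. This proves the claim at time $t+1$.

Fewer than $n$ coordinates are hit before time $T$. Some coordinate therefore still has $|\theta_j^{(T)}|\ge N^{0.55}/2$, a contradiction. ∎

**Proof of Theorem 1(b).** Let $n=\lfloor\sqrt d\rfloor-1$. Take $n$ blocks of length $n$, each with $\nu_{j+1}=N^4\nu_j$. Let the base weight of each block after the first be $N^{21}$ times the largest weight in the preceding block. This uses $n(n+2)\le d$ coordinates, and we fill the rest with copies of any one of them. Then $\kappa=N^{O(d)}$.

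If $T\ge n$ we are done, so suppose $T<n$. Step $t$ is neither idle nor live for a block only if $\alpha_t^p/\eta_t\in(N^{-10}\mu,N^{10}\nu_n)$. These intervals are disjoint for different blocks, so some block satisfies (B). By Lemma 7, its chain is not scattered at any time up to $T$. Lemma 6 now gives $T\ge cS\log(1/\epsilon)$. ∎

### A.4. Fixed damping and polynomial imbalance

**The instance.** Let $n=d-3$ and $k=\lfloor n/2\rfloor$. Take one coordinate of weight $1$ and label $0.6$, together with one block of length $n$ and base weight $\mu=N^2$. Write $\lambda_i=2\nu_i(1-P_i)$, and define the chain weights by

$$\nu_j=N^5(1+1/n)^{j-1}\quad(1\le j\le k),\qquad\lambda_{k+l}=N^7l^2\quad(1\le l\le n-k).$$

The first $k$ chain weights lie in $[N^5,2N^5]$, and the others lie in $[2N^7,N^9]$. Consecutive ratios are at least $1+1/n$. So this is a valid block, and $\kappa\le N^9$.

**Lemma 8 (Recovery takes linear time).** *On this instance, consider a run with constant damping $\alpha\ge0$ and a unimodal schedule of warm-up ratio at most $W\le N^{1/3}$. If the chain is scattered at time $t_0\le T$ and $\operatorname{err}(\theta^{(T)})\le1$, then $T\ge k$.*

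**Proof.** Suppose $T<k$.

*Part 1: two neighbors turn back together.* Let $\tau_j$ be the first $t\ge t_0$ with $K_j^{(t)}<2$. Until then $|\theta_j|$ does not decrease, so $\tau_j<T$. Lemma 5(a) and induction on $t\ge t_0$ show that

$$\tau_j\ge t\quad\Longrightarrow\quad\tau_{j+1}\ge t\ \text{ and }\ |\theta_{j+1}^{(t)}|\ge\big(1+\tfrac1{50n}\big)|\theta_j^{(t)}|.$$

Thus $\tau_1\le\dots\le\tau_n$. Since $T<k$, there is a $j<k$ with $\tau_j=\tau_{j+1}=:\tau$. At time $\tau$, Lemma 5(b) applies to every pair among coordinates $j,\dots,n$. Put $B=|\theta_{j+1}^{(\tau)}|$ and $z_j=(\theta_j^{(\tau)})^2$.

*Part 2: the damping must dominate.* We first show that

$$K_j^{(\tau)}\ge\frac1{4NW}.\tag{11}$$

For a fixed step size, $K_j$ is positive and increasing in $z$ on $z\ge200$. If (11) failed, then $0<K_j^{(t)}\le1/(4N)$ for every $t\ge\tau$ with $|\theta_j^{(t)}|\in[\frac12\sqrt{z_j},\sqrt{z_j}]$. By induction, $|\theta_j|$ would stay in $[\frac34\sqrt{z_j},\sqrt{z_j}]$ through time $T$, which is impossible.

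By (11), $K_{j+1}^{(\tau)}/K_j^{(\tau)}\le8N^{4/3}$. If $\alpha\le N^{-6}\nu_jh(z_j)$, then Lemma 5(b) would give $\nu_{j+1}h(B^2)+\alpha\le2N^{-6}\nu_jh(z_j)$. The same ratio would then be at least $0.9(N^6/2)^{1/2}$, a contradiction. Hence $\alpha>N^{-1}h(z_j)\ge N^{19}h(B^2)$, and so

$$\nu_ih(B^2)/\alpha\le N^{-10}\quad\text{for all }i.\tag{12}$$

For $i>k$ we have $\nu_i/\nu_j\ge N^2$. Lemma 5(b) and (11) give

$$K_i^{(\tau)}\ge N^{2/3}/5,\qquad|\theta_i^{(\tau+1)}|\ge BN^{2/3}/6.\tag{13}$$

*Part 3: the upper half evolves almost linearly.* Fix $i>k$ and set $b_t=\eta_t\lambda_i/\alpha^p$. Whenever $z=(\theta_i^{(t)})^2\ge B^2$, formula (2) gives

$$0\le b_t-K_i^{(t)}\le b_t\big(5e^{-z}+\nu_ih(z)/\alpha\big).$$

Both $\sqrt z\,e^{-z}$ and $\sqrt z\,h(z)$ decrease on this range. With (12), this yields

$$\big|\theta_i^{(t+1)}-(1-b_t)\theta_i^{(t)}\big|\le b_tBN^{-9}.$$

If $b_t\le2$, the right side is at most $2BN^{-9}$. If $b_t>2$, it is at most $2N^{-9}|1-b_t||\theta_i^{(t)}|$. In both cases,

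$$|1-b_t|\,|\theta_i^{(t)}|\le(1+3N^{-9})\max\big\{|\theta_i^{(t+1)}|,B\big\}.\tag{14}$$

Let $t_i\le T$ be the first time after $\tau$ at which $|\theta_i|<B$. Multiplying (14) over $\tau<t<t_i$ and using (13), we get

$$\prod_{\tau<t<t_i}|1-b_t|\le12N^{-2/3}.$$

In particular, some $b_t$ in this product is below $2$, whereas $b_\tau\ge K_i^{(\tau)}>2$. By unimodality, all later $b_t$ lie in $(0,2)$. Extending the product to all $\tau<t<T$ therefore cannot increase it.

*Part 4: no polynomial of low degree can do this.* Define

$$Q(x)=\prod_{\tau<t<T}\big(1-\eta_tN^7x^2/\alpha^p\big).$$

Then $Q(0)=1$ and $\deg Q<2k$. By Part 3, $|Q(\pm l)|\le12N^{-2/3}$ for $1\le l\le k$. The finite difference of order $2k$ vanishes:

$$\sum_{l=-k}^k(-1)^l\binom{2k}{k+l}Q(l)=0.$$

It follows that $\binom{2k}k\le12N^{-2/3}4^k$. But $\binom{2k}k\ge4^k/(2\sqrt k)$ and $k\le N$, a contradiction for large $N$. ∎

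**Proof of Theorem 1(a).** We may assume $T<k$. By Lemma 8, the chain is not scattered at any time up to $T$. If $\alpha\le N=\mu/N$, condition (A) holds and Lemma 6 finishes the proof.

Now let $\alpha>N$. If $\eta_0/\alpha^p>N^{2p-5/2}$, then

$$\rho F_0(\nu_1,\rho^2)\ge\frac{\eta_0N^{9/2}}{(N^4+\alpha)^p}\ge\frac{\eta_0}{2\alpha^p}N^{9/2-3p}\ge\frac N2.$$

Formulas (6) and (7), with $s=0$ and $s'=1$, hold for any damping. They show that the chain is scattered at time $1$, which we have excluded.

Hence $\eta_0/\alpha^p\le N^{2p-5/2}$, and $F_t(1,z)\le W\eta_0/\alpha^p\le\delta$ for all $t$ and $z$. Applying (5) to the coordinate of weight $1$ gives $\epsilon\ge\frac12(1-C\delta)^T$. Thus $T\ge cS\log(1/\epsilon)$. ∎

## Appendix B. Proofs of the upper bounds

We keep the notation of Appendix A. For a single coordinate, write $D_t=|\theta^{(t)}-\theta^*|$.

### B.1. Proof of Theorem 2

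**(a)** The first step gives

$$\theta^{(1)}=\rho+(2P-1+o(1))\,\eta_0\sqrt N\in(\theta^*,\sqrt{0.05L}\,].$$

On this interval, (3) gives $c(1+\theta-\theta^*)\le1/h(\theta^2)\le CN^{0.05}$. Since $\eta_t\le N^{-1/6}\sqrt L$, the factor $\psi F_t$ in (5) lies between $c\eta_t(1+D_t)$ and $\frac12$. The coordinate therefore decreases toward $\theta^*$, and

$$1+\frac1{D_{t+1}}\ge1+\frac{1+c\eta_t(1+D_t)}{D_t}=(1+c\eta_t)\Big(1+\frac1{D_t}\Big).$$

Thus $1+1/D_T\ge\exp\big(c'\sum_{t=1}^{T-1}\eta_t\big)$, which proves the claim.

**(b)** Take $\eta_0=7\rho$, so that $\theta^{(1)}\in[1.3,4.3]$. On $[\theta^*,4.3]$ we have $\psi/h\asymp1$. By (5), a sufficiently small universal constant step size then contracts $D_t$ by a constant factor at every step.

**(c)** Order the $m$ types so that $\lambda_1<\dots<\lambda_m$, and let $\eta_0\to\infty$. After the first step, every coordinate tends to infinity.

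Suppose that before step $l\in\{1,\dots,m\}$, the types below $l$ are at their optima and the others tend to infinity in absolute value. Choose $\eta_l$ so that $K_l^{(l)}=1-\theta_l^*/\theta_l^{(l)}$. This sends type $l$ exactly to $\theta_l^*$, and (2) gives $\eta_l\to\alpha^p/\lambda_l$.

Earlier types have zero gradient and do not move. Each later type $l'$ is multiplied by a factor tending to $1-\lambda_{l'}/\lambda_l\ne0$, so the induction continues. For a sufficiently large finite $\eta_0$, we obtain $\eta_0>\eta_1>\dots>\eta_m>0$ and $\theta^{(m+1)}=\theta^*$.

**(d)** Use a small universal constant $\eta$. Start at $\alpha_0=\nu_{\max}$ and halve the damping every $\lceil CL\rceil$ steps. For one coordinate, put $a=\alpha_t/\nu_i$, so that $F_t=\eta/(h+a)$.

While $a\ge1$, (5) shows that the coordinate increases without passing $\theta^*$. During the stage with $a\in[1,2)$, we have $F_t\ge\eta/3$. Since $\sigma(1/4)<0.6$, each step of that stage multiplies a coordinate below $\frac12$ by at least $1+c\eta$. For large enough $C$, the coordinate ends the stage in $[\frac12,\theta^*]$.

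From then on $F_t\asymp\eta$, so $D_t$ contracts by a constant factor at each step. Every coordinate completes its stage within $O(L\log(2\kappa))$ steps. ∎

### B.2. Proof of Proposition 3

Write $\beta=\beta_2$ and fix a coordinate. Adam moves it by $-\eta_tg_t/\sqrt{v_t}$, where the bias-corrected second moment satisfies

$$(1-\beta)g_t^2\le v_t\le\sum_{s\le t}\beta^{t-s}g_s^2.$$

While the coordinate is positive, each step points toward $\theta^*$ and has length at most $0.1q^t$. It therefore increases until it reaches $[\frac12,1.3]$, and then stays in that interval. In particular, $\theta^{(s)}\le3\theta^{(t)}$ for $s\le t$. By (5),

$$|g_s|=\nu\psi(\theta^{(s)})D_s\le C\nu\psi(\theta^{(t)})D_s.$$

Take $q^2\ge(1+\beta)/2$, and assume inductively that $D_s\le2q^s$ for $s\le t$, which holds at $t=0$. Summing a geometric series gives $\sqrt{v_t}\le C_\beta\nu\psi(\theta^{(t)})q^t$. The step thus has length at least $c_\beta D_t$, where $c_\beta>0$ does not depend on $q$.

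Choose $q<1$ so that also $q\ge1-c_\beta$. Then

$$D_{t+1}\le\max\{qD_t,\ 0.1q^t\}\le2q^{t+1}.\qquad∎$$

### B.3. Proof of Corollary 4

The lower bounds follow from Theorem 1(a). For $p=\frac12$, note that $S\ge d^{7/6}/\sqrt{\log d}\ge d$.

The values $\lambda_i$ in the instance of §A.4 are distinct. In the lower half of the chain this follows from $\lambda_{j+1}/\lambda_j\ge(1+1/n)(1-0.05/n)>1$, and elsewhere it is immediate. So Theorem 2(c) reaches $\theta^*$ in $d+1$ steps for either power. For $p=1$, Theorem 2(a) with $\eta_t=W\eta_0$ for $t\ge1$ gives the other term of the minimum.

A unimodal run with $\eta_t\le(t+1)\eta_0$ has warm-up ratio at most $T$. Either $T>d^{1/3}$, or Theorem 1(a) with $W=T$ gives $T^2\ge c\sqrt{d/\log d}$. Theorem 2(a) with $\eta_t=(t+1)\eta_0$ attains this order. ∎
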